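\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{A universal log-Sobolev weight on $\R^d$\\ and an entropic Brascamp--Lieb inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using trimmed regions, we prove a non-local bound for the entropy, with a sharp constant, on an arbitrary probability space. It yields an explicit square-integrable weight in the log-Sobolev inequality for every probability measure $\mu$ on $\R^d$ with a positive density and $\int|x|^2\log(1+|x|)\,d\mu<\infty$. This moment condition is necessary. Allowing measure-valued weights, we show that the worst-case size of the best weight, over all measures on a compact set, is a majorizing-measure functional up to absolute constants. Finally, for $\mu=e^{-V}dx$ with $V\in C^2(\R^d)$ and $\nabla^2V>0$, we prove that the Brascamp--Lieb inequality holds for the entropy once the inverse Hessian is multiplied by an explicit scalar function. This function is a sum of three terms, each of the best possible order.
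\end{abstract}

\noindent\textbf{Keywords:} entropy, weighted log-Sobolev inequality, trimmed regions, majorizing measures, Brascamp--Lieb inequality.\quad \textbf{MSC:} 39B62, 60E15, 52A40.

\section{Introduction}

For a probability measure $\mu$ and a function $g\ge0$, write
\[
\Ent_\mu g=\int g\log g\,d\mu-\int g\,d\mu\,\log\int g\,d\mu .
\]
A measure $\mu$ on $\R^d$ satisfies the \emph{weighted log-Sobolev inequality} with a weight $W:\R^d\to\R^{d\times d}$ if
\begin{equation}\label{WLSI}
\Ent_\mu f^2\le2\int|W\nabla f|^2\,d\mu
\end{equation}
for all smooth compactly supported $f$. Kulik and Tymoshkevych \cite{KT} approached \eqref{WLSI} through the martingale generated by a nested family of \emph{trimmed regions}. For $d=1$ and any positive density $p$ with distribution function $F$, they proved that
\begin{equation}\label{KT}
\Ent_\mu f^2\le8\int\Bigl(\frac{\hat F}{p}\Bigr)^2\Bigl(1+\log\frac1{2\hat F}\Bigr)(f')^2\,d\mu,\qquad \hat F=\min(F,1-F).
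\end{equation}
The multidimensional case is left open both there and in \cite{KT2}. Inequality \eqref{KT} has two notable features. It makes no assumption on the shape of the density. Also, its weight is a Poincar\'e weight times a scalar factor, which is logarithmic in the mass $2\hat F$ outside a trimmed region. In this paper we carry each of these features over to $\R^d$.

Since a weight can always be enlarged, the first problem needs a measure of size. We use the \emph{cost} $\int\tr(W^\top W)\,d\mu$, the normalization adopted by Cui, Tong and Zahm \cite{CTZ} for preconditioned Langevin dynamics. In the Poincar\'e inequality the least cost is the trace of the covariance matrix; under regularity assumptions it is attained by the Stein kernel of the moment map \cite{CTZ,Fathi}. For the entropy, explicit weights are known under convexity, curvature or Lyapunov conditions \cite{BL09,CGW,KM}, and the question of constant weights for log-concave measures was recently settled in \cite{OA}. We know of no earlier bound for the cost that covers general measures. Even the weight in \eqref{KT} has infinite cost when $1/p$ is not locally integrable.

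In Section \ref{s1} we let every point have its own family of trimmed regions and obtain a non-local bound for the entropy on any probability space. In Section \ref{s2} we turn it into a weight on $\R^d$, whose cost is exactly
\begin{equation}\label{Idef}
\Ic(\mu)=\int\varphi_\mu\,d\mu,\qquad \varphi_\mu(x)=\int_0^\infty2r\log\frac1{\mu(B(x,r))}\,dr .
\end{equation}
Here $B(x,r)$ is the closed Euclidean ball. The weight is a function if $\mu$ has a positive density, and a matrix-valued measure in general. We show that a weight of finite cost exists if and only if $\int|x|^2\log(1+|x|)\,d\mu<\infty$, and that ours is then optimal within a factor $65d$. A loss of order $d$ does occur, for instance for the Gaussian measure. In the worst case over the measures on any given compact set, however, our weight is optimal within an absolute constant, and the cost is one of Talagrand's majorizing-measure functionals. We also find isotropic measures for which the least cost is of order $d^2$, against $d$ in the Poincar\'e inequality.

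Section \ref{s3} concerns the second feature. Let $\mu=e^{-V}dx$ have barycenter $b$, where $V\in C^2(\R^d)$ and $\nabla^2V>0$. Its natural Poincar\'e weight is given by the Brascamp--Lieb inequality \cite{BrL}
\begin{equation}\label{BL}
\Var_\mu f\le\int\Gamma(f)\,d\mu,\qquad\Gamma(f)=\bigl\la(\nabla^2V)^{-1}\nabla f,\nabla f\bigr\ra,\qquad f\in C^1\cap L_2(\mu).
\end{equation}
Bobkov and Ledoux \cite{BL00} showed that in general $\Var_\mu f$ cannot be replaced by $\Ent_\mu f^2$ here, whatever the constant. Sufficient conditions on $V$ were given in \cite{BL00} and by Kolesnikov and Milman \cite{KM}. We prove that, for every $V$ as above,
\begin{equation}\label{wdef}
\Ent_\mu f^2\le C\int w\,\Gamma(f)\,d\mu,\qquad
w(x)=d+\bigl(V(x)-\min V\bigr)+d\log\Bigl(1+\frac{\la\nabla V(x),x-b\ra_+}{d}\Bigr),
\end{equation}
and that each of the three terms of $w$ is needed. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

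\subsection{A non-local bound for the entropy}\label{s1}

Let $(\Omega,\mathcal F,\mu)$ be a probability space, and let $\rho:\Omega\times\Omega\to\R$ be measurable. We regard the sets $D_r(x)=\{y:\rho(x,y)\le r\}$ as the trimmed regions attached to $x$. Put
\[
m_+(x,y)=\mu\{z:\rho(x,z)\le\rho(x,y)\},\qquad m_-(x,y)=\mu\{z:\rho(x,z)<\rho(x,y)\},
\]
\[
J(x,y)=\int_0^1\frac{d\theta}{(1-\theta)m_-(x,y)+\theta m_+(x,y)}\in[1,\infty].
\]
When there are no ties, $1/J(x,y)$ is the measure of the smallest region $D_r(x)$ that contains $y$. We use the convention $0\cdot\infty=0$.

Fix $x$, and let $Y\sim\mu$ and a uniform $\theta\in[0,1]$ be independent. Then $U=(1-\theta)m_-(x,Y)+\theta m_+(x,Y)$ is uniform on $[0,1]$, and $\int_AJ(x,y)\,\mu(dy)=\E[1_A(Y)/U]$. Among events of a given probability, the integral of $1/U$ is smallest on an event of the form $\{U>a\}$. Hence
\begin{equation}\label{exit}
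\int_{\Omega\setminus A}J(x,y)\,\mu(dy)\ge\log\frac1{\mu(A)},\quad A\in\mathcal F,\qquad\text{with equality for }A=D_r(x).
\end{equation}

\begin{thm}\label{t1}
For every bounded measurable $f\ge0$,
\[
\Ent_\mu f^2\le2\iint\bigl(f(x)-f(y)\bigr)_+^2\,J(x,y)\,\mu(dx)\,\mu(dy).
\]
No constant smaller than $2$ works for all $\mu$ and $\rho$.
\end{thm}

\begin{proof}
Let $S(u)=\mu(f>u)$, and let $h$ be the nonincreasing rearrangement of $f$ on $(0,1)$. For $a,a'\ge0$ we have $(a-a')_+^2=2\iint_{0\le u<v}1_{a>v}1_{a'\le u}\,du\,dv$. Apply this first to $f$, using \eqref{exit} with $A=\{f>u\}$, and then to $h$. We find that the double integral in the theorem is at least
\begin{equation}\label{rearr}
2\iint_{0\le u<v}S(v)\log\frac1{S(u)}\,du\,dv=\int_0^1\frac1t\int_0^t\bigl(h(s)-h(t)\bigr)^2\,ds\,dt .
\end{equation}

We may assume that $h$ is not identically zero. Put $g=h^2$ and $G(t)=t^{-1}\int_0^tg$, so that $G\ge g$, $G>0$ and $tG'=g-G$ a.e. Differentiating $\int_0^tg\log g-tG\log G$ gives
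\begin{equation}\label{ident}
\Ent_\mu f^2=\int_0^1\Bigl(g\log\frac gG-g+G\Bigr)dt .
\end{equation}
For $u\in[0,1]$ we have $u^2\log u^2-u^2+1\le2(1-u)^2$. Indeed, the right side minus the left side vanishes at $1$ and has derivative $-4(1-u+u\log u)\le0$. Taking $u^2=g/G$, we bound the integrand in \eqref{ident} by $2(\sqrt{G(t)}-h(t))^2$. By the triangle inequality in $L_2((0,t),ds/t)$, this is at most $2t^{-1}\int_0^t(h(s)-h(t))^2ds$. Together with \eqref{rearr}, this proves the bound.

For sharpness, take Lebesgue measure on $(0,1)$, $\rho(x,y)=y$ and $f=1+\delta1_{(0,a)}$. The entropy is $2\delta^2a(1-a)+o(\delta^2)$, and the double integral is $\delta^2a\log(1/a)$. Let $\delta\to0$ and then $a\to1$.
\end{proof}

Identity \eqref{ident} is the It\^o formula behind \cite[Theorem 2]{KT}, written for the filtration trimmed along the level sets of $f$. The rearrangement step frees the resulting kernel from $f$. Non-local log-Sobolev inequalities were proved earlier on the sphere by Beckner \cite{Beck} and, under structural assumptions, on measure spaces by Gressman \cite{Gr}. Kernels given by inverse ranks appear in network models \cite{LN}.

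\section{A universal weight on $\R^d$ and bounds for its cost}\label{s2}

Let $\mu$ be any Borel probability measure on $\R^d$. We call a finite Borel measure $M$ on $\R^d$, with values in the positive semidefinite matrices, \emph{admissible} for $\mu$ if
\[
\Ent_\mu f^2\le2\int\la\nabla f,dM\,\nabla f\ra
\]
for all smooth compactly supported $f$. Since $M$ is finite, this extends by cut-off and mollification to the class $C^1_b$ of bounded $C^1$ functions with bounded gradient. Inequality \eqref{WLSI} corresponds to $dM=W^\top W\,d\mu$. The cost of $M$ is $\tr M(\R^d)$. Denote by $\Lc(\mu)$ the infimum of the costs of admissible measures, with $\inf\varnothing=\infty$. Summing the defining inequality over a finite family $f_i\in C_b^1$, we see that
\begin{equation}\label{test}
\sum_i\nabla f_i\nabla f_i^\top\le\mathrm{Id}\ \text{ everywhere}\quad\Longrightarrow\quad\sum_i\Ent_\mu f_i^2\le2\Lc(\mu).
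\end{equation}

From now on $J$ is the kernel defined by $\rho(x,y)=|x-y|$. We spread each jump along its segment, as in the canonical path method \cite{DS}.

\begin{thm}\label{t2}
If $\Ic(\mu)<\infty$, then
\[
M_\mu(A)=\iint\int_0^11_A\bigl(x+t(y-x)\bigr)\,(y-x)(y-x)^\top J(x,y)\,dt\,\mu(dx)\,\mu(dy)
\]
is admissible for $\mu$ and has cost $\Ic(\mu)$. If, in addition, $\mu$ has a positive density, then $M_\mu\ll\mu$, and \eqref{WLSI} holds with $W=(dM_\mu/d\mu)^{1/2}$.
\end{thm}

\begin{proof}
By the equality case of \eqref{exit},
\[
\int|y-x|^2J(x,y)\,\mu(dy)=\int_0^\infty2r\int_{|y-x|>r}J(x,y)\,\mu(dy)\,dr=\varphi_\mu(x).
\]
So $M_\mu$ is finite and has the stated cost. Admissibility follows from Theorem \ref{t1} applied to $|f|$, since
\[
\bigl(|f(x)|-|f(y)|\bigr)_+^2\le\int_0^1\bigl\la\nabla f(x+t(y-x)),y-x\bigr\ra^2dt .
\]
If $\mu$ has a density, then so does the image of $\mu\otimes\mu$ under $(x,y)\mapsto x+t(y-x)$. Hence $M_\mu$ vanishes on Lebesgue null sets, which are the $\mu$-null sets when the density is positive.
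\end{proof}

Next we determine when the cost is finite.

\begin{thm}\label{t3}
We have $\Lc(\mu)<\infty$ if and only if $\int|x|^2\log(1+|x|)\,\mu(dx)<\infty$. In that case, let $b$ be the barycenter of $\mu$ and $\lambda_1\ge\dots\ge\lambda_d$ the eigenvalues of its covariance matrix. Then
\[
\max\Bigl(\sum_j\lambda_j,\ \frac12\Ent_\mu|x-b|^2\Bigr)\le\Lc(\mu)\le\Ic(\mu)\le45\sum_jj\lambda_j+10\Ent_\mu|x-b|^2 .
\]
In particular, $\Ic(\mu)\le65\,d\,\Lc(\mu)$.
\end{thm}

\begin{proof}
Let $M$ be admissible. Taking $f=1+\varepsilon g$ and letting $\varepsilon\to0$ gives $\Var_\mu g\le\int\la\nabla g,dM\nabla g\ra$ for $g\in C_b^1$. Apply this to smooth truncations of the coordinates. By Fatou's lemma, $\mu$ has a second moment and $\sum\lambda_j\le\tr M(\R^d)$. In the same way, bounded smooth $1$-Lipschitz approximations of $|x-b|$ give $\Ent_\mu|x-b|^2\le2\tr M(\R^d)$. This proves the lower bound and the necessity of the moment condition.

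In view of Theorem \ref{t2}, it remains to bound $\Ic(\mu)$ under that condition. Let $X\sim\mu$. We may assume that $b=0$, that $\E X_j^2=\lambda_j$, and that $\sigma=\sum\lambda_j>0$. Fix $u>0$. Give a point $x$ the label $(k;n_1,\dots,n_k)$, where $k=k(x,u)\ge0$ is the least integer with $\sum_{j>k}x_j^2\le u$, and $n_j$ is an integer nearest to $x_j\sqrt{k/u}$. Two points with the same label are at distance at most $\sqrt{5u}$. Therefore $-\E\log\mu(B(X,\sqrt{5u}))$ is at most the Shannon entropy of the label. That entropy is at most $-\E\log q(\text{label})$ for any subprobability $q$ on the labels.

With $S=S(u)=\mu(|x|^2>u)$, we choose
\[
q(0)=1-S,\qquad q(k;n_1,\dots,n_k)=S\,2^{-k}\prod_{j\le k}\frac1{4(1+n_j^2)},\quad k\ge1 .
\]
Since $|n_j|\le2|x_j|\sqrt{k/u}$, we have $1+n_j^2\le5(k/j)\max(1,jx_j^2/u)$. Also $\sum_{j\le k}\log(k/j)\le k$ and $1+\log40<5$. As $k=0$ exactly when $|x|^2\le u$, we get
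\begin{equation}\label{code}
-\E\log\mu\bigl(B(X,\sqrt{5u})\bigr)\le S\log\frac eS+5\,\E k(X,u)+\sum_{j=1}^d\E\log_+\frac{jX_j^2}{u}.
\end{equation}
Integrate over $u>0$. The left side gives $\Ic(\mu)/5$. On the right,
\[
\int_0^\infty k(x,u)\,du=\sum_{i\ge0}\sum_{j>i}x_j^2=\sum_jjx_j^2,\qquad\int_0^\infty\log_+\frac{jx_j^2}u\,du=jx_j^2 .
\]
For the remaining term, use $S\log(e/S)\le S\log(1/a)+a$ with $a=(1+u/\sigma)^{-2}$, and then $t\log(1+t)\le t\log t+1$:
\[
\int_0^\infty S\log\frac eS\,du\le2\E\Bigl[|X|^2\log\Bigl(1+\frac{|X|^2}\sigma\Bigr)\Bigr]+\sigma\le2\Ent_\mu|x|^2+3\sigma .
\]
Thus $\Ic(\mu)/5\le6\sum j\lambda_j+3\sigma+2\Ent_\mu|x|^2$, and $\sigma\le\sum j\lambda_j$ completes the proof.
\end{proof}

Replacing $J$ by $1/2$ in the definition of $M_\mu$ gives a Poincar\'e weight of cost $\sum\lambda_j$. For the entropy, the factors $j$ cannot be avoided, whatever the spectrum.

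\begin{ex}\label{ex1}
For any $\lambda_1\ge\dots\ge\lambda_d>0$ there is a centered measure $\mu$, carried by a sphere about the origin, with covariance $\operatorname{diag}(\lambda_j)$ and $\Lc(\mu)\ge c\sum j\lambda_j$.

We need sets $\mathcal C_n\subset\{\pm1\}^n$ such that $\log|\mathcal C_n|\ge cn$, distinct elements differ in at least $cn$ places, and the uniform law on $\mathcal C_n$ is centered with identity covariance. For bounded $n$ the whole cube will do. For large $n$ we use a random linear code. Let $k=\lfloor n/10\rfloor$, pick $a_1,\dots,a_n$ independently and uniformly in $\mathbb F_2^k$, and put $\mathcal C_n=\{((-1)^{a_j\cdot z})_{j\le n}:z\in\mathbb F_2^k\}$. By Hoeffding's inequality and a union bound, with probability at least $1-n^22^{-k}-2^ke^{-n/8}>0$ the $a_j$ are nonzero and distinct, and each $z\ne0$ has $a_j\cdot z=1$ for at least $n/4$ indices. This gives the three properties.

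Split $\{1,\dots,d\}$ into the blocks $I_i=\{j\le d:2^i\le j<2^{i+1}\}$, $i\ge0$. Let $n_i=|I_i|$ and $\lambda^{(i)}=\min_{j\in I_i}\lambda_j$. Let $\mu$ be the law of $(\sqrt{\lambda_j}\,\epsilon_j)_{j\le d}$, where the blocks of $\epsilon$ are independent and uniform on $\mathcal C_{n_i}$. The values of the $i$th block of this vector are $\delta_i$-separated, where $\delta_i^2=cn_i\lambda^{(i)}$. For each such value take a smooth $1$-Lipschitz function of the $i$th block of coordinates that equals $\delta_i/3$ at this value and is supported in the open ball of radius $\delta_i/2$ about it. The whole family satisfies the condition in \eqref{test}, so
\[
2\Lc(\mu)\ge\sum_i\frac{\delta_i^2}9\log|\mathcal C_{n_i}|\ge c\sum_in_i^2\lambda^{(i)}.
\]
Finally, $\lambda_1=n_0^2\lambda^{(0)}$ and $\sum_{j\in I_{i+1}}j\lambda_j\le8n_i^2\lambda^{(i)}$.

Only finitely many bounded continuous test functions were used, so the lower bound survives convolution with a narrow Gaussian. In particular, there are isotropic measures with smooth positive densities and $\Lc(\mu)\ge cd^2$.
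\end{ex}

For the standard Gaussian measure, $\Lc(\mu)=d$. On the other hand $\Ic(\mu)\ge cd^2$, because balls of radius $\sqrt d/2$ have measure at most $e^{-cd}$. So the two quantities can differ by a factor of order $d$ for a particular measure. Their largest values on a given set are always comparable. For a nonempty compact $T\subset\R^d$, let $\mathcal P(T)$ be the set of probability measures on $T$, and put
\[
\gamma(T)=\inf_{m\in\mathcal P(T)}\ \sup_{x\in T}\ \int_0^\infty2r\log\frac1{m(B(x,r))}\,dr .
\]
Up to normalization, this is the square of Talagrand's functional $\gamma_{2,2}$ in its majorizing-measure form \cite{Tal}.

\begin{thm}\label{t4}
For every $d$ and every nonempty compact $T\subset\R^d$,
\[
c\,\gamma(T)\le\sup_{\mu\in\mathcal P(T)}\Lc(\mu)\le\sup_{\mu\in\mathcal P(T)}\Ic(\mu)\le4\gamma(T).
\]
\end{thm}

\begin{proof}
Let $\mu,m\in\mathcal P(T)$. Since $B(z,r)\subset B(x,2r)$ for $x\in B(z,r)$,
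\[
\int\frac{m(B(x,r))}{\mu(B(x,2r))}\,\mu(dx)=\int\int_{B(z,r)}\frac{\mu(dx)}{\mu(B(x,2r))}\,m(dz)\le1 .
\]
Jensen's inequality and integration in $r$ give $\Ic(\mu)\le4\int\varphi_m\,d\mu$. This proves the last inequality. The middle one is Theorem \ref{t2}.

For the first, we use Talagrand's greedy partitioning scheme \cite{Tal}, driven by a functional built from the entropy. Let $L=\sup_{\mathcal P(T)}\Lc$ and $\Delta=\operatorname{diam}T$; we may assume $\Delta>0$. By Theorem \ref{t3}, $L$ is finite, and a two-point measure shows that $L\ge\Delta^2/4$. Put $r_j=10^{-j}\Delta$. For $x\in T$, let $F_j(x)$ be the supremum of $\sum_i\Ent_\mu f_i^2$ over all $\mu\in\mathcal P(T\cap B(x,2r_j))$ and all finite families of $C^1$ functions supported in $B(x,3r_j)$ with $\sum_i|\nabla f_i|^2\le1$. By \eqref{test}, $0\le F_j\le2L$.

We claim that if $y_1,\dots,y_n\in T\cap B(x,r_j)$ are at mutual distances greater than $r_{j+1}$, then
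\begin{equation}\label{growth}
F_j(x)\ge r_{j+2}^2\log n+\min_{l\le n}F_{j+2}(y_l).
\end{equation}
Write $r=r_{j+2}$. For each $l$ take a measure $\mu_l$ and a family of functions allowed in the definition of $F_{j+2}(y_l)$. Add a smooth $1$-Lipschitz function $h_l$ that equals $r$ on $B(y_l,3r)$ and is supported in $B(y_l,5r)$. The balls $B(y_l,5r)$ are disjoint. Hence $\mu=n^{-1}\sum\mu_l$ and the union of all these functions are allowed in the definition of $F_j(x)$. The entropy is concave in the measure, so $\Ent_\mu f^2\ge n^{-1}\Ent_{\mu_l}f^2$. Also $\Ent_\mu h_l^2=n^{-1}r^2\log n$. Summation proves \eqref{growth}.

Now we build nested partitions of $T$. Each cell of level $j$ contains a marked center and lies within distance $r_j$ of it. At level $0$ the only cell is $T$, with any center. To split a cell $A$ of level $j$, suppose that $A_1,\dots,A_{n-1}$ have been removed and that the remainder $R_n$ is nonempty. Choose $y_n\in R_n$ with $F_{j+2}(y_n)\ge\sup_{R_n}F_{j+2}-r_{j+2}^2$. Let $A_n=R_n\cap B(y_n,r_{j+1})$ be the next cell, with center $y_n$ and index $n$. By compactness the procedure stops.

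Fix $x\in T$, and let $x_j$ and $n_j$ be the center and the index of its cell of level $j$. When the cell of level $j$ was split, $x_{j+2}$ belonged to each of $R_1,\dots,R_{n_{j+1}}$. So \eqref{growth} gives
\[
F_j(x_j)\ge r_{j+2}^2(\log n_{j+1}-1)+F_{j+2}(x_{j+2}).
\]
Summing over $j\ge0$ and using $\Delta^2\le4L$, we obtain $\sum_{i\ge1}r_{i-1}^2\log(4n_i^2)\le CL$.

Put the mass $\prod_{i=1}^j(4n_i^2)^{-1}$ at the center of each cell of level $j\ge1$, where $n_1,\dots,n_j$ are the indices of its ancestors and of itself. The total mass at level $j$ is at most $2^{-j}$, so the sum of all these masses is dominated by some $m\in\mathcal P(T)$. Since $x_j\in B(x,r)$ for $r\ge r_j$,
\[
\varphi_m(x)\le\sum_{j\ge1}(r_{j-1}^2-r_j^2)\sum_{i\le j}\log(4n_i^2)=\sum_{i\ge1}r_{i-1}^2\log(4n_i^2)\le CL .\qedhere
\]
\end{proof}

\section{The log-concave case: an entropic Brascamp--Lieb inequality}\label{s3}

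We now look for a weight that is a scalar multiple of the Brascamp--Lieb weight. Recall that $\Gamma$ and $w$ are defined in \eqref{BL} and \eqref{wdef}. We use the sublevel sets of $w$ as trimmed regions and write $Q(x)=\{y:w(y)\ge w(x)\}$.

\begin{thm}\label{t5}
Let $\mu=e^{-V}dx$ be a probability measure on $\R^d$, where $V\in C^2(\R^d)$ and $\nabla^2V$ is positive definite at every point. Then, for every bounded $f\in C^1(\R^d)$,
\[
\Ent_\mu f^2\le C\int w\,\Gamma(f)\,d\mu\le4Cd\int\Bigl(1+\log\frac1{\mu(Q(x))}\Bigr)\Gamma(f)(x)\,\mu(dx),
\]
where $C$ is an absolute constant.
\end{thm}

The second bound has the form of \eqref{KT}. Both bounds are invariant under affine changes of variables. Besides \eqref{BL} and the log-concavity of convolutions of log-concave densities, the proof uses three known results.

\begin{itemize}
\item[(A)] \emph{Rothaus' lemma} \cite{Ro}: $\Ent_\mu f^2\le\Ent_\mu(f-\int f\,d\mu)^2+2\Var_\mu f$.
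\item[(B)] \emph{The Bobkov--G\"otze criterion} \cite{BG,BR}. Let $\nu$ be a probability measure on an interval, with median $m$, and let $n$ be a positive function inside the interval. Suppose that $\nu([t,\infty))\log\frac1{\nu([t,\infty))}\int_m^t\frac{ds}{n(s)}\le B$ for all $t>m$, and that the symmetric bound holds for $t<m$. Then $\Ent_\nu f^2\le CB\int(f')^2n\,dt$.
\item[(C)] \emph{The localization lemma} \cite[Lemma 2.5]{LS}. Let $g_1,g_2$ be continuous integrable functions on $\R^d$ with positive integrals. Then there are an affine map $x:[0,1]\to\R^d$ and an affine function $\ell\ge0$ on $[0,1]$ with $\int_0^1g_i(x(t))\ell(t)^{d-1}dt>0$ for $i=1,2$.
\end{itemize}

Localization was applied to log-Sobolev inequalities by Frieze and Kannan \cite{FK}. Here it produces a factor that depends on the median of an unknown segment. To control that median we first condition on a noisy observation of the point, in the spirit of \cite{CE}, with a noise made from $\mu$ itself. We begin with the inequality on a segment.

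\begin{lem}\label{l1}
Let $P\in C^2[0,1]$ with $P\ge0$ and $P''>0$. Let $N\ge0$ be convex and continuous on $[0,1]$, and let $\ell$ be affine and positive on $(0,1)$. Let $\nu$ have a density $p$ proportional to $\ell^{d-1}e^{-P-N}$, let $m$ be its median, and put $H=d+P+N$. Then
\begin{equation}\label{med}
P(m)+N(m)\le2H(t),\qquad t\in[0,1],
\end{equation}
and for all $f\in C^1[0,1]$,
\[
\Ent_\nu f^2\le C\int\omega\,\frac{(f')^2}{P''}\,d\nu,\qquad\omega(t)=H(t)+d\log\Bigl(1+\frac{|P'(t)(t-m)|}d\Bigr).
\]
\end{lem}

\begin{proof}
Let $t_0$ minimize $H$, and put $H_0=H-H(t_0)$. For $0<s<1$ we have $H_0(t_0+s(t-t_0))\le sH_0(t)$ and $\ell(t_0+s(t-t_0))\ge s\ell(t)$. A change of variables gives
\begin{equation}\label{dil}
\int e^{(1-s)H_0}\,d\nu\le s^{-d}.
\end{equation}
By Jensen's inequality and $s\to1$, we get $\int H_0\,d\nu\le d$. By convexity, $H_0\ge H_0(m)$ on one side of $m$. So $H_0(m)\le2d$, which implies \eqref{med}.

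We verify (B) with $n=\omega p/P''$. By symmetry it suffices to consider $t>m$. Define $t(s)$ by $\nu([t(s),1])=s$. For $k\ge1$ let $I_k=[t(2^{-k}),t(2^{-k-1})]$, and let $h_k$ be its length. Put $U=-\log p$; below $U'$ is its right derivative. The function $i(s)=p(t(s))$ has derivative $U'(t(s))$ a.e., so it is positive and concave on $(0,1)$. Consequently $i(s)/s$ is nonincreasing, $i(s)/(1-s)$ is nondecreasing, and the one-sided derivatives satisfy $|i'(s)|\le i(s)/s$ for $s\le1/2$. In particular, $p$ varies by a factor of at most $2$ on $I_k$. Since $\nu(I_k)=2^{-k-1}$ and $h_k=\int_{2^{-k-1}}^{2^{-k}}ds/i(s)$, we obtain
\begin{equation}\label{dyad}
h_{k+1}\le h_k,\qquad\text{and}\qquad2^{-k-2}\le ph_k\le2^{-k},\quad|U'|\le2/h_k\quad\text{on }I_k .
\end{equation}
As $U-P$ is convex, it follows that $\int_{I_k}P''\le4/h_k$.

It is enough to prove that
\begin{equation}\label{local}
h_k\int_{I_k}\frac{P''}\omega\,dt\le\frac Ck,\qquad k\ge1 .
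\end{equation}
Indeed, \eqref{dyad} and \eqref{local} give $\int_m^t1/n\le C\sum_{j\le k}2^j/j\le C2^k/k$ for $t\in I_k$. For such $t$ we have $2^{-k-1}\le\nu([t,1])\le2^{-k}$, so (B) applies with an absolute constant.

For $k=1$, \eqref{local} holds because $\omega\ge1$. Let $k\ge2$. Put $L=t(2^{-k})-m\ge h_1$ and $R=L/h_k\ge1$. Let $t_*$ minimize $H$ on $I_k$, and set
\[
\Psi(u)=H(t_*)+d\log(1+u/d),\qquad u\ge0 .
\]
Then $\omega\ge\Psi(L|P'|)$ on $I_k$, and $LP'$ ranges there over an interval of length at most $4R$. Since $\Psi\ge d$, we have $\Psi(2R)\le\Psi(u)(1+\log(2R/u))$ for $0<u\le2R$. The substitution $u=LP'(t)$ therefore gives
\[
h_k\int_{I_k}\frac{P''}\omega\,dt\le\frac2R\int_0^{2R}\frac{du}{\Psi(u)}\le\frac8{\Psi(2R)}\le\frac8{\Psi(R)} .
\]

It remains to show that $k\le C\Psi(R)$. Put $\zeta=\ell(m)/\ell(t_*)$. By \eqref{dyad}, $p(m)L\ge1/8$ and $p(t_*)h_k\le2^{-k}$. Hence
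\[
2^k\le8R\,\frac{p(m)}{p(t_*)}\le8R\,e^{H(t_*)}\zeta^{d-1}.
\]
If $d\ge2$, the convexity of $U+(d-1)\log\ell$ and \eqref{dyad} yield
\[
(d-1)(\zeta+\zeta^{-1}-2)\le\bigl(U'(t_*)-U'(m)\bigr)(t_*-m)\le\frac4{h_k}\cdot2L=8R ,
\]
so $\zeta\le16(1+R/d)$. Also $R\le(1+R/d)^d$. Thus, for every $d\ge1$,
\[
k\log2\le\log8+d\log16+H(t_*)+2d\log(1+R/d)\le6\Psi(R).\qedhere
\]
\end{proof}

Put $v=V-\min V$. The next lemma treats the conditional laws that will arise.

\begin{lem}\label{l2}
Let $G:\R^d\to\R$ be convex with $G\ge v$, and set
\[
\Theta(x,z)=d+v(x)+G(z)+d\log\Bigl(1+\frac{\la\nabla v(x),x-z\ra_+}d\Bigr).
\]
For $y\in\R^d$, let $\mu_y$ have a density $p_y(x)$ proportional to $\exp(-v(x)-G(\frac{y-x}4))$. Then, for bounded $f\in C^1(\R^d)$,
\[
\Ent_{\mu_y}f^2\le C\int\Theta\Bigl(x,\frac{y-x}4\Bigr)\Gamma(f)(x)\,\mu_y(dx).
\]
\end{lem}

\begin{proof}
Let $C_0$ be the constant of Lemma \ref{l1}, and write $\Theta=\Theta(x,\frac{y-x}4)$. Suppose that the inequality fails with $C=9C_0$. Then, for some $s$ slightly larger than $\int f^2d\mu_y$, the continuous integrable functions
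\[
(s-f^2)\,p_y,\qquad\bigl(f^2\log(f^2/s)-9C_0\Theta\,\Gamma(f)\bigr)p_y
\]
have positive integrals. Take $x(t)$ and $\ell$ from (C), and put $z(t)=(y-x(t))/4$, $P(t)=v(x(t))$ and $N(t)=G(z(t))$. Let $\nu$ have a density proportional to $\ell^{d-1}e^{-P-N}$, and regard functions of $x$ as functions of $t$. Then $\int f^2d\nu<s$, and so
\begin{equation}\label{viol}
\Ent_\nu f^2\ge\int f^2\log(f^2/s)\,d\nu>9C_0\int\Theta\,\Gamma(f)\,d\nu .
\end{equation}
In particular, the segment is not a point. Hence $P''>0$ and Lemma \ref{l1} applies. By the Cauchy--Schwarz inequality, $(\frac d{dt}f(x(t)))^2/P''\le\Gamma(f)$.

Write $x=x(t)$, $z=z(t)$ and $H=H(t)$. By convexity and \eqref{med}, $P'(t)(t-m)\ge-P(m)\ge-2H$. In the other direction, $x-x(m)=4(z(m)-z)$, and
\[
\la\nabla v(x),z(m)-x\ra\le v(z(m))\le N(m)\le2H .
\]
Therefore
\[
|P'(t)(t-m)|=|\la\nabla v(x),x-x(m)\ra|\le8H+4\la\nabla v(x),x-z\ra_+ .
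\]
It follows that $\omega\le9\Theta$, and so Lemma \ref{l1} contradicts \eqref{viol}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $Z=\int e^{-v}dx$. The dilation argument used for \eqref{dil} gives
\begin{equation}\label{mom}
\int e^{(1-s)v}\,d\mu\le s^{-d}\quad(0<s<1),\qquad\int v\,d\mu\le d .
\end{equation}
Let $X,X',X''$ be independent with law $\mu$, and put
\[
\eta=\tfrac12(X'+X''),\qquad Y=X+4\eta .
\]
The noise $\eta$ has the positive log-concave density
\[
\pi(z)=2^dZ^{-2}\int e^{-v(z+u)-v(z-u)}\,du .
\]
Define a convex function $G$ by $\pi=4^dZ^{-1}e^{-G}$. Since $v(z+u)+v(z-u)\ge v(z)+\frac12v(z+u)$, inequality \eqref{mom} with $s=1/2$ shows that $G\ge v$. By convexity, $\E v(\eta)\le d$. The relative entropy of $\pi$ with respect to $\mu$ is nonnegative, so
\[
\E G(\eta)\le d\log4+\E v(\eta)\le3d .
\]
The conditional law of $X$ given $Y=y$ is the measure $\mu_y$ of Lemma \ref{l2}. We split the entropy along the martingale $\E f^2(X)$, $\E[f^2(X)|Y]$, $f^2(X)$:
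\begin{equation}\label{split}
\Ent_\mu f^2=\E\,\Ent_{\mu_Y}f^2+\Ent\,\E[f^2(X)|Y].
\end{equation}

Consider the first term. Since $\E\eta=b$ and $\la\nabla v(x),\eta-x\ra\le v(\eta)$,
\[
\E\la\nabla v(x),x-\eta\ra_+=\la\nabla v(x),x-b\ra+\E\la\nabla v(x),\eta-x\ra_+\le\la\nabla v(x),x-b\ra_++d .
\]
By Jensen's inequality, $\E\Theta(x,\eta)\le5w(x)$. Lemma \ref{l2} and the independence of $X$ and $\eta$ give
\begin{equation}\label{first}
\E\,\Ent_{\mu_Y}f^2\le C\,\E\bigl[\Theta(X,\eta)\Gamma(f)(X)\bigr]\le5C\int w\,\Gamma(f)\,d\mu .
\end{equation}

For the second term, assume that $\int f^2d\mu=1$. Then $\E[f^2(X)|Y=y]=q_f(y)/q(y)$, where $q$ is the density of $Y$ and
\[
q_f(y)=4^{-d}\int f^2(x)\,\pi\Bigl(\frac{y-x}4\Bigr)\mu(dx)\le Z^{-1}.
\]
We need a lower bound for $q$. Replacing $u$ by $u/2$ in the formula for $\pi$, and using that $v$ is convex and nonnegative, we get $\pi(\frac{a+z}2)\ge2^{-d}e^{-v(a)}\pi(z)$ for all $a,z$. Take $a=\frac12(x+z-u)$, so that $v(a)\le\frac12v(x)+v(z-u)$. Then
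\begin{align*}
q(x+4z)&=4^{-d}Z^{-1}\int e^{-v(z+u)}\,\pi\Bigl(\frac{x+3z-u}4\Bigr)du\\
&\ge8^{-d}Z^{-1}e^{-v(x)/2}\,\pi(z)\int e^{-v(z+u)-v(z-u)}\,du=Z^{-1}e^{-v(x)/2-2G(z)} .
\end{align*}
Consequently,
\[
\Ent\,\E[f^2(X)|Y]=\E\Bigl[f^2(X)\log\frac{q_f(Y)}{q(Y)}\Bigr]\le\frac12\int f^2v\,d\mu+6d .
\]
The entropy inequality $\int f^2h\,d\mu\le\Ent_\mu f^2+\log\int e^h\,d\mu$ with $h=\frac34v$, together with \eqref{mom}, gives $\frac12\int f^2v\,d\mu\le\frac23\Ent_\mu f^2+d$. So the second term of \eqref{split} is at most $\frac23\Ent_\mu f^2+7d$. We absorb the entropy into the left side and use \eqref{first}. By homogeneity, for every bounded $f\in C^1$,
\[
\Ent_\mu f^2\le C\int w\,\Gamma(f)\,d\mu+21d\int f^2d\mu .
\]
Apply this to $f-\int f\,d\mu$. By (A), \eqref{BL} and $w\ge d$, we obtain the first inequality of the theorem.

For the second, integration by parts gives $\int\la\nabla v,x-b\ra\,d\mu=d$, while $\la\nabla v,x-b\ra\ge-v(b)\ge-d$. Hence $\int\la\nabla v,x-b\ra_+\,d\mu\le2d$. By \eqref{mom} and Jensen's inequality, $\int e^{v/(2d)}d\mu\le2$. The Cauchy--Schwarz inequality now yields
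\[
\int e^{w/(4d)}\,d\mu\le e^{1/4}\,2^{1/2}\,3^{1/4}<e .
\]
By Markov's inequality, $w(x)\le4d\,(1-\log\mu(Q(x)))$.
\end{proof}

We finish by showing that each term of $w$ has the right size.

\begin{ex}\label{ex2}
Fix $d\ge2$ and $0<\varepsilon<1/e$. Let $w^\varepsilon$ be obtained from $w$ by multiplying one of its three terms by $\varepsilon$. Suppose that $\Ent_\mu f^2\le K\int w^\varepsilon\Gamma(f)\,d\mu$ for all $\mu$ and $f$ as in Theorem \ref{t5}. We show that $K\ge\frac14\log\frac1{e\varepsilon}$, $K\ge\frac1{4\varepsilon}$ or $K\ge\frac1{6\varepsilon}$, according as the first, second or third term was changed.

Let $0\le\alpha<\beta$, $R>0$ and $\psi(r)=\alpha r+(\beta-\alpha)(r-R)_+$. Let $\mu$ have a density proportional to $e^{-\psi(|x|)}$, and let $s$ be the density of $r=|x|$ under $\mu$. Convolving $\psi(|x|)$ with Gaussians of vanishing variance gives smooth potentials $\psi_n(|x|)$. They have positive definite Hessians, satisfy $0\le\psi_n'\le\beta$, and converge uniformly to $\psi(|x|)$.

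Take a smooth monotone function $\vartheta$ that passes between the values $0$ and $1$, with $\vartheta'$ compactly supported in $(\alpha,\beta)$ and $\int(\vartheta')^2\le2/(\beta-\alpha)$. Take a smooth function $\phi$ on the unit sphere whose square has mean $1$. For $f_n(x)=\vartheta(\psi_n'(r))\,\phi(x/r)$ and the potential $\psi_n$,
\[
\Gamma(f_n)=\vartheta'(\psi_n')^2\,\psi_n''\,\phi^2+\frac{\vartheta(\psi_n')^2|\nabla\phi|^2}{r\psi_n'} .
\]
As $n\to\infty$, the first summand concentrates on the sphere $r=R$. Its contribution to the weighted integral has upper limit at most
\begin{equation}\label{kink}
\frac{2\,s(R)\,w^*}{\beta-\alpha},
\end{equation}
where $w^*$ is $d+\alpha R+d\log(1+\beta R/d)$ with the chosen term multiplied by $\varepsilon$.

\emph{The first term.} Let $\alpha=0$, $\beta=\varepsilon d$, $R=1$, $\phi=1$, and let $\vartheta$ decrease, so that $f_n\to1_{r<1}$. Put $a=\mu(r<1)$. Since $\psi\le d$ on $[0,1/\varepsilon]$, we have $a\le(e\varepsilon)^d$. Also $s(1)=da$ and $w^*\le2\varepsilon d$. The limiting entropy is $a\log(1/a)$, and \eqref{kink} is at most $4da$. So $K\ge\frac14\log\frac1{e\varepsilon}$.

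\emph{The second term.} Let $\alpha=1$, $\beta=2$, $\phi=1$, and let $\vartheta$ increase, so that $f_n\to1_{r>R}$. Put $a=\mu(r>R)$. As $R\to\infty$, we have $s(R)\sim2a$, $\log(1/a)\sim R$ and $w^*\sim\varepsilon R$. So $K\ge\frac1{4\varepsilon}$.

\emph{The third term.} Let $\alpha=0$, $R=1$, and let $\vartheta$ increase, so that $f_n\to f=\phi1_{r>1}$. Let $\phi$ be a bump on a cap of radius $\beta^{-1/3}$, so that the mean of $|\nabla\phi|^2$ is $O(\beta^{2/3})$ as $\beta\to\infty$. Then $a=\int f^2d\mu\sim s(1)/\beta$, and the support of $f$ has measure $O(\beta^{-(d+2)/3})$. By Jensen's inequality, $\Ent_\mu f^2\ge\frac13ad\log\beta$ for large $\beta$. The quantity \eqref{kink} is $(2+o(1))\,\varepsilon ad\log\beta$, and the second summand of $\Gamma(f_n)$ contributes $O(a\beta^{-1/3}\log\beta)$ in the limit. So $K\ge\frac1{6\varepsilon}$.
\end{ex}

\end{document}
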